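\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Iterated KL Smoothing of Both Players Can Diverge in Zero-sum Markov Games at Every Positive Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to stabilize self-play is to smooth the game with the current policies as weights, solve the smoothed game, and take its solution as the next weights. This iteration converges in matrix games. We show that it can fail in zero-sum Markov games (MGs) when both players are smoothed, even if every smoothed game is solved exactly. One game, with one non-absorbing state and four actions per player, is a counterexample for every discount factor in $(0,1)$ and every pair of constant smoothing factors. From an open set of initial policies, every iterate has duality gap at least $1/2$, the values oscillate, and the averaged policies stay away from equilibrium. Polynomial growth of the factors at a fixed ratio does not help. The same game defeats optimistic multiplicative weights, entropic extragradient and following a regularized leader, with an on-policy or weighted LogSumExp critic updated at a constant rate. We also give a finite imperfect-information game on which the exact outer iteration of regularized Nash dynamics, with its zero-sum reward transformation, diverges from an open set. On the positive side, constant factors give convergence in every finite discounted MG in which no simultaneous-move state lies on a cycle, and sufficiently fast geometric growth gives convergence of the values in every finite discounted MG.
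\end{abstract}

\begin{IEEEkeywords}
Zero-sum Markov game, policy iteration, proximal point method, regularized Nash dynamics, self-play.
\end{IEEEkeywords}

\section{Introduction}

Zero-sum Markov games (MGs) \cite{shapley53} model both competitive learning and robust control. A protagonist minimizes an accumulated reward and an adversary maximizes it. In large problems one would like to evaluate only the policies that are being played, since a worst-case response is expensive to compute. The difficulty is to keep such on-policy methods stable.

Classical policy iteration shows this tension. The method of Hoffman and Karp \cite{hk} converges, but it solves the adversary's decision problem in every round. Naive policy iteration (NPI) evaluates the current pair of policies. It converges for small discount factors \cite{pai} and can cycle otherwise \cite{wal}. Recent repairs add lookahead \cite{ws} or a test on the Bellman residual \cite{badger}.

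Ren \emph{et al.} \cite{ren} proposed smoothing policy iteration (SPI), which replaces the maximum over adversarial actions by a weighted LogSumExp (WLSE). Its distinctive feature is that the weights are the adversary's own policy, which they argue is more accurate than uniform weighting. If that policy is deterministic, however, SPI evaluates exactly as NPI does, so it inherits the cycle of \cite{wal}. This could be blamed on zero weights and greedy improvement. The more basic question is whether self-generated weights lead to equilibrium when they stay positive and each smoothed game is solved exactly.

With both players smoothed, this is the question of convergence for the outer loop of regularized Nash dynamics (R-NaD), the method behind DeepNash \cite{deepnash}. In matrix games the loop is a Bregman proximal point method \cite{eckstein}, and convergence is known under monotonicity assumptions \cite{perolat,nashpg}. For sequential games, Perolat \emph{et al.} give two reward transformations. Their outer-loop theorem \cite[Thm.~6.1]{perolat} assumes interior equilibria and concerns the transformation that divides the penalty by the opponent's reach probability. The other transformation keeps the game zero-sum and is the one used in \cite{deepnash}.

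Related guarantees for policy optimization in MGs slow down one player \cite{dfg} or the critic \cite{wei,zhang,cen}. Zhang \emph{et al.} \cite{zhang} observed slow convergence numerically with an exact on-policy critic. Daskalakis \emph{et al.} \cite{dfg} asked whether projected extragradient converges in ratio games, which have one non-absorbing state. Plain multiplicative weights already diverge in matrix games \cite{bp}, but there an optimistic or implicit update is a cure.

This paper shows that the cure does not carry over to MGs. The contributions have three parts.

1) The main result, Theorem~\ref{thm:main}, gives one ratio game on which exact iterated smoothing diverges from an open set of initial policies. It holds for every discount factor in $(0,1)$, every fixed ratio between the two smoothing factors, and every constant or polynomially growing schedule. It also covers a broad class of actor-critic schemes that accumulate action values, including those with a WLSE critic and a target network.

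2) Theorem~\ref{thm:hidden} gives a two-move game with perfect recall on which exact R-NaD, with the zero-sum transformation, diverges from an open set.

3) Two positive results locate the obstruction in finite discounted MGs. Constant factors give convergence if no simultaneous-move state lies on a cycle (Theorem~\ref{thm:graph}). Fast geometric growth of the factors always gives convergence of the values (Theorem~\ref{thm:geo}).

The counterexamples use a classical mechanism: a cycle of pure profiles with growing durations, analyzed through a linear return map \cite{shapley64,gh,ks}. Long memory in accumulated scores also drives the lower bounds of \cite{cai,apps}. What is new is that such a cycle can expand and attract in a \emph{zero-sum} game, even under exact proximal steps.

\section{Preliminary}

This section fixes the notation for MGs and recalls two on-policy evaluation operators.

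\subsection{Zero-sum Markov games}

A game has finitely many states $s$, finite sets of protagonist actions $a$ and adversarial actions $u$ at each state, a reward $r$, a transition law $p$ and a discount factor $\gamma\in(0,1)$. For a function $v$ on states, let
\[
Q_v(s,a,u)=r(s,a,u)+\gamma\sum_{s'}p(s'|s,a,u)v(s').
\]
We regard $Q_v(s)$ as a matrix and omit $s$ when it is clear. The value of stationary policies $\pi,\mu$ is $v^{\pi,\mu}$, the minimax value is $v^*$, and $Q^*=Q_{v^*}$. A pair that is a saddle point of $Q^*(s)$ at every state is an equilibrium \cite{shapley53}. The duality gap is
\[
\gap(\pi,\mu)=\max_s\Big[\max_{\mu'}v^{\pi,\mu'}(s)-\min_{\pi'}v^{\pi',\mu}(s)\Big].
\]

A state is \emph{simultaneous} if both players have at least two actions there. The transition graph has an edge $s\to s'$ if $p(s'|s,a,u)>0$ for some $a,u$. A self-loop counts as a cycle.

\subsection{Joint and smoothing evaluation}

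NPI and SPI evaluate a policy pair with the respective operators
\begin{equation}\label{eq:eval}
v\mapsto\pi^\top Q_v\mu,\qquad
v\mapsto\frac1\rho\log\sum_u\mu(u)e^{\rho(\pi^\top Q_v)_u},
\end{equation}
where $\rho>0$ is the smoothing factor. Both are $\gamma$-contractions. By the Gibbs variational formula, the second expression equals
\[
\max_{\mu'}\big\{\pi^\top Q_v\mu'-\KL(\mu'\|\mu)/\rho\big\}.
\]
Thus WLSE smoothing is a Kullback--Leibler (KL) penalty for leaving the weights.

\section{Algorithm}

In this section we define the exact iteration and prove two conditions under which it converges.

\subsection{Iterated smoothing}

Fix a schedule $\rho_k>0$ for the adversary and a ratio $\beta\in(0,\infty)$. The protagonist's factor is $\beta\rho_k$.

\begin{definition}[Iterated smoothing]
Start from policies $\pi_0,\mu_0$ with full support. In round $k\ge1$, iterated smoothing (IS) finds the function $v_k$ that satisfies
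\begin{equation}\label{eq:is}
\begin{aligned}
v_k=\min_\pi\max_\mu\Big\{\pi^\top Q_k\mu
&+\frac{\KL(\pi\|\pi_{k-1})}{\beta\rho_k}\\
&-\frac{\KL(\mu\|\mu_{k-1})}{\rho_k}\Big\}
\end{aligned}
\end{equation}
at every state, where $Q_k=Q_{v_k}$. The saddle point is $(\pi_k,\mu_k)$.
\end{definition}

The right side of \eqref{eq:is} is monotone in $Q_k$, commutes with adding constants, and vanishes at $Q_k=0$. Hence $v_k$ is the unique fixed point of a $\gamma$-contraction, and $\|v_k\|_\infty\le\|r\|_\infty/(1-\gamma)$. Strict convexity and concavity make the saddle point unique, with
\begin{equation}\label{eq:gibbs}
\pi_k\propto\pi_{k-1}e^{-\beta\rho_kQ_k\mu_k},\qquad
\mu_k\propto\mu_{k-1}e^{\rho_kQ_k^\top\pi_k}.
\end{equation}
Write $K_k^\pi,K_k^\mu\ge0$ for the two fractions in \eqref{eq:is} at the saddle point, and put $e_k=v_k-v^*$.

\begin{lemma}[Change of divergence]\label{lem:id}
For any policies $\pi^\circ,\mu^\circ$, let $D_k^\pi=\KL(\pi^\circ\|\pi_k)/\beta$ and $D_k^\mu=\KL(\mu^\circ\|\mu_k)$. At every state,
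\begin{align*}
D_k^\mu-D_{k-1}^\mu&=\rho_k\big(v_k-\pi_k^\top Q_k\mu^\circ-K_k^\pi\big),\\
D_k^\pi-D_{k-1}^\pi&=\rho_k\big(\pi^{\circ\top}Q_k\mu_k-v_k-K_k^\mu\big).
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs}, $\log(\mu_k/\mu_{k-1})=\rho_k(Q_k^\top\pi_k-\nu\mathbf1)$ for a scalar $\nu$. Averaging with $\mu_k$ gives $\nu=\pi_k^\top Q_k\mu_k-K_k^\mu=v_k-K_k^\pi$. Averaging with $\mu^\circ$ gives the first identity. The second is symmetric.
\end{proof}

Below, $D_k=D_k^\pi+D_k^\mu$.

\subsection{The influence of the transition graph}

The next theorem includes all turn-based games and all finite-horizon games with observed states. It does not require unique or interior equilibria. Its first case uses the telescoping argument of dynamic policy programming \cite{dpp}.

\begin{theorem}[Convergence without recurrent simultaneous moves]\label{thm:graph}
Suppose that no simultaneous state lies on a cycle and that $\rho_k=\rho$ is constant. From all initial policies with full support, $\sum_k\|e_k\|_\infty<\infty$ and $(\pi_k,\mu_k)$ converges to an equilibrium.
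\end{theorem}
\begin{proof}
We treat the strongly connected components in reverse topological order. We may therefore assume that $|e_k|$ is summable at all successors outside the current component.

\emph{Case 1: the component has no simultaneous state.}
Consider a state where the protagonist has one action; the other case is symmetric. Put $W_k=\sum_{j\le k}e_j$ and $\Delta(u)=v^*(s)-Q^*(s,u)$, so that $\min_u\Delta(u)=0$. Multiplying the relations $\mu_j=\mu_{j-1}e^{\rho(Q_j-v_j)}$ gives
\begin{equation}\label{eq:tel}
\mu_k(u)=\mu_0(u)e^{\rho[\gamma p_u^\top W_k-k\Delta(u)-W_k(s)]},
\end{equation}
where $p_u=p(\cdot|s,u)$.

These probabilities sum to one, so $|W_k(s)|\le\gamma\max_{s'}|W_k(s')|+O(1)$, with the maximum over successors. Hence $W_k$ is bounded on the component. The terms with $\Delta(u)>0$ are then exponentially small. For some $c>0$,
\[
W_k(s)=\frac1\rho\log\sum_{\Delta(u)=0}\mu_0(u)e^{\rho\gamma p_u^\top W_k}+O(e^{-ck}).
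\]
Subtracting consecutive equations yields
\[
|e_k(s)|\le\gamma\max_{s'}|e_k(s')|+O(e^{-ck}).
\]
Maximizing over the component shows that $|e_k|$ is summable there. So $W_k$ converges, and by \eqref{eq:tel}, $\mu_k$ converges to a policy supported on $\{\Delta=0\}$.

\emph{Case 2: the component is one simultaneous state without a self-loop.}
Now $\varepsilon_k=\max_{a,u}|Q_k-Q^*|$ is summable. Choose a strictly complementary saddle point $(\pi^\circ,\mu^\circ)$ of $Q^*$, with supports $I,J$. This means that every action outside these supports is a strictly suboptimal reply; such a point always exists \cite{gt}. Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:fejer}
\begin{aligned}
\frac{D_k-D_{k-1}}\rho\le{}&2\varepsilon_k-K_k^\pi-K_k^\mu
-(\pi_k^\top Q^*\mu^\circ-v^*)\\
&-(v^*-\pi^{\circ\top}Q^*\mu_k).
\end{aligned}
\end{equation}
The four subtracted terms are nonnegative. Hence they are summable and $D_k$ is bounded. It follows that $\pi_k(I^c)$ and $\mu_k(J^c)$ are summable, and that the probabilities of actions in $I$ and $J$ are bounded away from zero.

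Let $A$ be the $I\times J$ block of $Q^*-v^*\mathbf1\mathbf1^\top$, so that $A\mu^\circ_J=0$ and $A^\top\pi^\circ_I=0$. Pinsker's inequality gives $\log(\mu_k/\mu_{k-1})=O(\sqrt{K_k^\mu})$ on $J$. By \eqref{eq:gibbs}, the entries of $A^\top\pi_{k,I}$ therefore differ from one another by
\[
O\big(\sqrt{K_k^\mu}+\varepsilon_k+\pi_k(I^c)\big).
\]
Their $\mu^\circ$-average is zero, so $\|A^\top\pi_{k,I}\|$ is square summable. The same holds for $\|A\mu_{k,J}\|$. With the pseudoinverse $A^+$,
\[
\pi_{k,I}^\top A\mu_{k,J}=(A^\top\pi_{k,I})^\top A^+(A\mu_{k,J})
\]
is thus absolutely summable. By \eqref{eq:is}, it differs from $e_k(s)$ by absolutely summable terms.

Let $(\pi_\infty,\mu_\infty)$ be a limit point. It is supported on $I\times J$, with $A^\top\pi_{\infty,I}=0$ and $A\mu_{\infty,J}=0$. Use it in place of $(\pi^\circ,\mu^\circ)$ in \eqref{eq:fejer}. The last two terms are then $O(\pi_k(I^c)+\mu_k(J^c))$, so the new $D_k$ converges. A subsequence tends to zero, and hence the policies converge. If $(\pi_\infty^\top Q^*)_u>v^*$ for some $u$, then \eqref{eq:gibbs} gives $\mu_k(u)/\mu_k(u')\to\infty$ for $u'\in J$, which is impossible. The argument for $\mu_\infty$ is symmetric, so the limit is a saddle point of $Q^*$.
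\end{proof}

\subsection{The influence of the smoothing schedule}

As in single-agent policy mirror descent \cite{xiao}, geometrically growing factors give a linear rate.

\begin{theorem}[Error bound for growing factors]\label{thm:geo}
In every finite MG, with $D_0$ defined by any equilibrium,
\[
\|e_k\|_\infty\le\frac{\|D_0\|_\infty}{(1-\gamma)\rho_k}
\Big(\frac{1+\gamma}{1-\gamma}\Big)^{k-1}.
\]
In particular, $v_k\to v^*$ if $\rho_k=q^k$ with $q>(1+\gamma)/(1-\gamma)$.
\end{theorem}
\begin{proof}
At every state,
\begin{align*}
\pi_k^\top Q_k\mu^\circ&\ge v^*+\gamma\min e_k,\\
\pi^{\circ\top}Q_k\mu_k&\le v^*+\gamma\max e_k.
\end{align*}
Apply the first identity of Lemma~\ref{lem:id} where $e_k$ is smallest, and the second where it is largest. This gives $(1-\gamma)\rho_k\|e_k\|_\infty\le\|D_{k-1}\|_\infty$. Adding the identities then gives
\[
D_k\le D_{k-1}+2\gamma\rho_k\|e_k\|_\infty
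\le\frac{1+\gamma}{1-\gamma}\|D_{k-1}\|_\infty.
\]
Induction completes the proof.
\end{proof}

If the weights are instead kept uniform, the KL divergences in \eqref{eq:is} are bounded, so $\|e_k\|_\infty=O(1/\rho_k)$. Any schedule tending to infinity then suffices. The next section shows that self-generated weights lose this property.

\section{Divergence Analysis}

We first prove a criterion for permanent oscillation and then verify it in two games. Put $\tau_k=\sum_{j\le k}\rho_j$ and $\bar\rho_k=\max_{j\le k}\rho_j$. A schedule is \emph{$c$-slow} if
\[
\tau_k\to\infty,\qquad\limsup_k\rho_k/\tau_{k-1}<c.
\]
Constant schedules and positive powers of $k$ are $c$-slow for every $c>0$. The schedule $q^k$ is $c$-slow when $1<q<1+c$.

\subsection{Score dynamics}

Consider finitely many decision points, each with finitely many actions. Let $Z$ be the space of action scores, modulo one constant at each decision point. The norm $\|z\|$ is the largest score difference within a decision point.

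The \emph{deficit} of an action is the top score at its decision point minus its own score. Deficits are $1$-Lipschitz in $z$. Let $L_\delta(z)$ be the set of pure profiles all of whose actions have deficit at most $\delta$. If this set has two elements, they differ at one decision point. A \emph{drift} $F$ assigns a vector $F(\sigma)\in Z$ to every pure profile $\sigma$.

\begin{definition}[Attracting spiral]\label{def:spiral}
An attracting spiral of $F$ consists of a continuous path $\zeta:[0,T]\to Z$, times $0=T_0<\dots<T_n=T$, and cyclically indexed profiles $\sigma_1,\dots,\sigma_n$ with $\sigma_i\ne\sigma_{i+1}$, such that:
\begin{enumerate}
\item On $(T_{i-1},T_i)$, $\dot\zeta=F(\sigma_i)$ and $L_0(\zeta)=\{\sigma_i\}$. Also $L_0(\zeta(T_i))=\{\sigma_i,\sigma_{i+1}\}$.
\item $\zeta(T)=\Lambda\zeta(0)$ for some $\Lambda>1$.
\item Let $g_i(z)$ be the score of the action entering at $T_i$ minus that of the action leaving. Put
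\[
\Pi_iz=z-\frac{g_i(z)}{g_i(F(\sigma_i))}F(\sigma_i),\quad\Pi=\Pi_n\cdots\Pi_1.
\]
Then $\Lambda$ is an algebraically simple eigenvalue of $\Pi$, and all other eigenvalues have smaller modulus.
\end{enumerate}
\end{definition}

The first two conditions imply that $g_i(F(\sigma_i))$ and $g_i(F(\sigma_{i+1}))$ are positive, and that $\Pi\zeta(0)=\Lambda\zeta(0)$.

\begin{definition}[Following a drift]\label{def:follow}
A sequence $z_k=z_{k-1}+\rho_kf_k$ follows $F$ with bound $M$ and integer-valued modulus $N(\cdot)$ if $\|f_k\|\le M$ and the following hold for all $\eta>0$ and $k\ge N(\eta)$, with $L=L_{N(\eta)(1+\bar\rho_k)}(z_{k-1})$.
\begin{enumerate}
\item If $L=\{\sigma\}$, then $\|f_k-F(\sigma)\|\le\eta$.
\item If $L=\{\sigma,\sigma'\}$ and $g$ is the score difference of the two competing actions, in either order, then
\[
g(f_k)\ge\min\{g(F(\sigma)),g(F(\sigma'))\}-\eta.
\]
\end{enumerate}
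\end{definition}

The second condition prevents the scores from stalling at a tie.

\begin{lemma}[Trapping]\label{lem:trap}
Let $F$ have an attracting spiral. Fix $M$, $N(\cdot)$ and $\delta>0$. There is $c>0$ such that, for every $c$-slow schedule, some nonempty open set $\mathcal O\subset Z$ has the following property. For each sequence following $F$ from $z_0\in\mathcal O$, there are scales $\ell_k$ with
\[
\tau_k=O(\ell_k),\qquad1+\bar\rho_{k+1}\le\delta\ell_k,
\]
such that $z_k/\ell_k$ always lies within $\delta$ of the curve $\zeta([0,T])$ and comes within $\delta$ of each of its points infinitely often.
\end{lemma}
\begin{proof}
Call an $M$-Lipschitz path $z(t)$ \emph{$\eta$-regular} if the two conditions of Definition~\ref{def:follow} hold almost everywhere, with $\dot z(t)$ and $L_\eta(z(t))$ in place of $f_k$ and $L$. Constants $C$ depend only on the spiral and $M$. Let $\omega>0$ be the smallest of the numbers $g_i(F(\sigma_i))$ and $g_i(F(\sigma_{i+1}))$.

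\emph{Step 1: one phase.}
Let $\epsilon,\eta$ be small. Consider an $\eta$-regular path that starts within $\epsilon$ of $\zeta(T_{i-1})$, with $|g_{i-1}(z(0))|\le\eta$.

On the closed $i$th segment of $\zeta$, every action outside $\sigma_i$ has deficit bounded away from zero, except the one that has just left and the one about to enter. So, in a sufficiently thin fixed tube around this segment:
\begin{itemize}
\item $L_\eta(z)\subset\{\sigma_{i-1},\sigma_i\}$ if $g_{i-1}(z)\le\eta$;
\item $L_\eta(z)\subset\{\sigma_i,\sigma_{i+1}\}$ if $g_i(z)\ge-\eta$;
\item $L_\eta(z)=\{\sigma_i\}$ otherwise.
\end{itemize}
Stop the path when it leaves the tube or reaches $g_i=0$. In the first region $g_{i-1}$ increases at rate at least $\omega/2$, so the path spends at most $4\eta/\omega$ there. In the other two regions $g_i$ increases at rate at least $\omega/2$. Hence the stopping time is bounded, and at most $2\eta/\omega$ is spent in the second region. In the third region the velocity is within $\eta$ of $F(\sigma_i)$. Up to the stopping time, therefore,
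\begin{equation}\label{eq:shadow}
\|z(t)-z(0)-tF(\sigma_i)\|\le C\eta.
\end{equation}
Since $g_i(z(t))\le0$, this gives $t\le T_i-T_{i-1}+C(\epsilon+\eta)$. So the path stays within $C(\epsilon+\eta)$ of the segment and cannot leave the tube.

At the endpoint, $\Pi_iz(t)=z(t)$. Applying $\Pi_i$ to \eqref{eq:shadow} and using $\Pi_iF(\sigma_i)=0$ shows that the endpoint is within $C\eta$ of $\Pi_iz(0)$.

\emph{Step 2: one lap.}
Write $Z=\mathbb R\zeta(0)\oplus Z'$, where $Z'$ is $\Pi$-invariant. Choose a norm $|\cdot|$ on $Z'$ in which $\Pi$ has operator norm $\Lambda_0<\Lambda$. Suppose $z(0)=\zeta(0)+w$, with $|w|\le\epsilon$ and $|g_n(z(0))|\le\eta$.

By Step 1, applied $n$ times, the path completes a lap in time at most $T+1$. The lap is within Hausdorff distance $C(\epsilon+\eta)$ of the curve. It ends on $g_n=0$, within $C\eta$ of $\Pi z(0)$. Thus its endpoint is $\ell(\zeta(0)+w')$, with
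\[
\ell\ge\Lambda-C\eta,\qquad|w'|\le\frac{\Lambda_0\epsilon+C\eta}{\Lambda-C\eta}.
\]
Fix $\epsilon$, and then $\eta\le\delta/2$, so that $C(\epsilon+\eta)\le\delta/2$, $\ell\ge(1+\Lambda)/2$ and $|w'|\le\epsilon$.

\emph{Step 3: all laps.}
Put $N=N(\eta)\ge1$ and interpolate linearly, with $z(\tau_k)=z_k$. A $c$-slow schedule satisfies $\bar\rho_k\le K+c\tau_{k-1}$ for all $k$ and some $K$. Let $\mathcal O$ be the open unit ball around $R\zeta(0)$, with $R$ large. The points $z_0,\dots,z_N$ lie within $1+M\tau_N$ of its center. So $z_N$ meets the initial conditions of Step 2 after division by a scale $\ell=R+O(1)$.

Start the first lap at time $\tau_N$, and suppose inductively that a lap starts at scale $\ell$. The earlier scales grew geometrically. Hence the next time window of length $(T+1)\ell$ ends by time $C_1\ell$, where $C_1$ depends only on the spiral. Take $c=\eta/(2C_1(N+M))$. For large $R$, every step $k$ meeting this window satisfies
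\[
(N+M)(1+\bar\rho_k)\le\eta\ell.
\]
Throughout such a step, $L_{N(1+\bar\rho_k)}(z_{k-1})\subset L_{\eta\ell}(z(\tau))$. After dividing space and time by $\ell$, the path is therefore $\eta$-regular, and Step 2 continues the induction.

Let $\ell_k$ be the scale of the lap containing $\tau_k$, using the first scale for $k<N$. Each rescaled step has length at most $\eta\le\delta/2$, so all the claims follow.
\end{proof}

We will use the following consequence. Given $N_0$, choose $\delta$ small enough. By compactness of the curve,
\begin{equation}\label{eq:two}
L_{N_0(1+\bar\rho_k)}(z_{k-1})\subset\{\sigma_i,\sigma_{i+1}\}
\quad\text{for some }i
\end{equation}
at every $k\ge1$. For each $i$, this set also equals $\{\sigma_i\}$ infinitely often, namely near the midpoint of the $i$th segment.

\subsection{Two-state MGs}

The \emph{voting game} has one active state and one absorbing state with zero reward and no choices. Each player casts a stop vote in $\{0,1\}$ and guesses the other's vote. Write $a=(a_1,a_2)$ and $u=(u_1,u_2)$, with the vote first. Play is absorbed with probability $(a_1+u_1)/2$. A player pays the opponent $2$ for missing a stop vote and $1$ for a false alarm. With $h(i,j)=3ij-2i-j$, the reward is
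\[
r(a,u)=h(a_1,u_2)-h(u_1,a_2).
\]
As a matrix with the protagonist's actions as rows, it is
\[
\bordermatrix{&00&01&10&11\cr
00&0&-1&2&1\cr
01&1&0&0&-1\cr
10&-2&0&0&2\cr
11&-1&1&-2&0}.
\]
The game is symmetric, so $v^*=0$. From now on $v$ denotes the value at the active state, and $v^\sigma$ the value of a pure profile.

We study schemes that accumulate scores $z_k=(x_k,y_k)$ by
\begin{equation}\label{eq:scores}
x_k=x_{k-1}-\rho_kQ_{v_k}\mu_k,\quad
y_k=y_{k-1}+\rho_kQ_{v_k}^\top\pi_k.
\end{equation}
By \eqref{eq:gibbs}, IS has this form with $x_k=\beta^{-1}\log\pi_k$ and $y_k=\log\mu_k$. The associated drift at $\sigma=(a,u)$ is
\begin{equation}\label{eq:drift}
F(\sigma)=\big(-Q_{v^\sigma}(\cdot,u),\,Q_{v^\sigma}(a,\cdot)\big).
\end{equation}

\begin{lemma}[Spiral of the voting game]\label{lem:spiral}
For every $\gamma\in(0,1)$, the drift \eqref{eq:drift} has an attracting spiral.
\end{lemma}
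\begin{proof}
Write $x(a)=X_1a_1+X_2a_2+X_3a_1a_2$, and likewise $y(u)$ with coefficients $Y_i$. Then $\dot X_3=\dot Y_3=0$ and
\begin{align*}
\dot X_1&=2-3u_2+\gamma v^\sigma/2,&\dot X_2&=3u_1-1,\\
\dot Y_1&=2-3a_2-\gamma v^\sigma/2,&\dot Y_2&=3a_1-1.
\end{align*}
On the subspace $X_3=Y_3=0$, each leading bit is determined by the sign of its coefficient. Put
\[
\theta=\frac{2-2\gamma}{2-\gamma}\in(0,1),\qquad\kappa=1+\theta.
\]
The quantity $\gamma v^\sigma/2$ equals $(1-\theta)r(\sigma)$ with one stop vote, and $(1/\theta-1)r(\sigma)$ with none. This gives Table~\ref{tab:cycle}.

\begin{table}[htbp]
\centering
\caption{Half of the cycle. The last column is the coordinate whose zero ends the phase.}
\label{tab:cycle}
\begin{tabular}{cccccccc}
\toprule
$a$&$u$&$r$&$\dot X_1$&$\dot X_2$&$\dot Y_1$&$\dot Y_2$&End\\
\midrule
11&00&$-1$&$\kappa$&$-1$&$-\theta$&$2$&$Y_2$\\
11&01&$1$&$-\theta$&$-1$&$\theta-2$&$2$&$X_2$\\
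10&01&$0$&$-1$&$-1$&$2$&$2$&$X_1$\\
00&01&$-1$&$-1/\theta$&$-1$&$\kappa/\theta$&$-1$&$Y_1$\\
\bottomrule
\end{tabular}
\end{table}

Start from $(X_1,X_2,Y_1,Y_2)=(0,2m+d,-b,-2m)$. The four durations are
\[
t_1=m,\quad t_2=m+d,\quad t_3=m-\theta d,\quad t_4=\theta b',
\]
where $b'=(b+(2+\theta)d)/\kappa$. The endpoint is
\[
(-b',\,-t_3-t_4,\,0,\,2t_2+2t_3-t_4).
\]
Exchanging the players puts it in the starting form, with $(m',d',b')^\top=H(m,d,b)^\top$ and
\[
H=\frac1\kappa\begin{pmatrix}
\kappa/2&\theta/2&\theta/2\\
3\kappa&2-3\theta-3\theta^2&-2\theta\\
0&2+\theta&1
\end{pmatrix}.
\]
The polynomial $\chi(t)=2\kappa\det(tI-H)$ is
\[
2\kappa t^3+(6\theta^2+5\theta-7)t^2+(7-8\theta-3\theta^2)t-2\kappa.
\]
It satisfies
\[
\chi(1)=-3\theta(1-\theta),\qquad\chi(-1)=-9(1-\theta)(2+\theta).
\]
Both numbers are negative, so there is a root $\lambda>1$. The remaining monic quadratic factor has constant term $1/\lambda\in(0,1)$ and is positive at $\pm1$. Its roots thus lie in the open unit disc.

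An eigenvector for $\lambda$ is
\[
m=\frac{\theta(\lambda+1)}{(2\lambda-1)(\kappa\lambda-1)},\quad d=1,\quad
b=\frac{2+\theta}{\kappa\lambda-1}.
\]
For it, $t_1,t_2,t_4>0$. The inequality $t_3>0$ is equivalent to $\lambda<\lambda_0$, where $\lambda_0=(4+\theta)/(2\kappa)$. This holds because $\lambda_0>1$ and
\[
\chi(\lambda_0)=\frac{27\theta(2+\theta)}{4\kappa^2}>0.
\]
No other coordinate changes sign early: $X_2=t_2>0$ after phase one, $X_1=t_3>0$ after phase two, $Y_1=-\kappa b'<0$ after phase three, and $Y_2=\lambda(2m+d)>0$ after phase four.

These four phases, followed by their mirror images, meet the first two conditions of Definition~\ref{def:spiral} with $\Lambda=\lambda^2$. The map $\Pi$ leaves $X_3,Y_3$ unchanged. It maps $\{X_3=Y_3=0\}$ into the hyperplane $X_1=0$ of that subspace, and acts on this hyperplane as $H^2$. Its eigenvalues are therefore those of $H^2$ together with $0,1,1$. This proves the third condition.
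\end{proof}

To transfer the spiral to an algorithm, we need only that the algorithm favors actions with a large lead and values them correctly.

\begin{definition}[Consistent scheme]
A scheme \eqref{eq:scores} is consistent if $|v_k|\le2/(1-\gamma)$ and, for every $\eta>0$, there is $N$, independent of the schedule and initial scores, such that $L=L_{N(1+\bar\rho_k)}(z_{k-1})$ satisfies:
\begin{itemize}
\item[(C1)] $(\pi_k\otimes\mu_k)(L)\ge1-\eta$ for all $k\ge1$;
\item[(C2)] $\dist(v_k,\mathcal I)\le\eta$ for all $k\ge N$, where $\mathcal I$ is the interval spanned by $\{v^\sigma:\sigma\in L\}$.
\end{itemize}
\end{definition}

\begin{lemma}[Examples of consistent schemes]\label{lem:class}
IS is consistent for every $\beta\in(0,\infty)$. So is any scheme \eqref{eq:scores} with the following actors and critic.
\begin{enumerate}
\item The policy $\pi_k$ maximizes $\langle x_{k-1}+\rho_k\xi_k,\pi\rangle-\Psi(\pi)$, where $\Psi$ is a fixed bounded regularizer and the predictions $\xi_k$ have a fixed bound. The adversary uses a rule of the same kind with scores $y_{k-1}$.
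\item The critic is $v_k=(1-\alpha)v_{k-1}+\alpha\hat v_k$, with fixed $\alpha\in(0,1]$ and $|v_0|\le2/(1-\gamma)$. The target $\hat v_k$ is either $\mathcal Tv_{k-1}$ or the fixed point of $\mathcal T$. Here $\mathcal T$ is either operator in \eqref{eq:eval}, with a fixed factor, for the policies of round $k$ or $k-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Comparison with a leading action shows that such an actor has expected deficit $O(1+\rho_k)$. By Markov's inequality, it gives probability $O(1/N)$ to actions not used in $L$. This proves (C1), also for IS by \eqref{eq:gibbs}. The bound on $v_k$ is immediate.

For a pure profile, $Q_v(\sigma)=(1-\gamma_\sigma)v^\sigma+\gamma_\sigma v$ with $\gamma_\sigma\in[0,\gamma]$. Hence
\begin{equation}\label{eq:hull}
\dist(Q_v(\sigma),\mathcal I)\le\gamma\dist(v,\mathcal I),\qquad\sigma\in L.
\end{equation}

For IS, inserting $\pi_{k-1}$ in \eqref{eq:is} gives $v_k\le\pi_{k-1}^\top Q_k\hat\mu$, where $\hat\mu\propto\mu_{k-1}e^{\rho_kQ_k^\top\pi_{k-1}}$. Both of these policies have the form in item 1, so they concentrate on $L$. There is a symmetric lower bound. Thus $v_k$ is within $O(1/N)$ of the interval spanned by $\{Q_{v_k}(\sigma):\sigma\in L\}$. Now \eqref{eq:hull} gives (C2).

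For the other critics, fix a number $n$ of past rounds. Scores move by $O(n\bar\rho_k)$ during these rounds. If $N$ is a sufficiently large multiple of $n$, their policies therefore also give probability $1-O(1/N)$ to the current set $L$. Both operators in \eqref{eq:eval} are Lipschitz in the policies. For policies supported on $L$, they return a number in the interval spanned by $\{Q_v(\sigma):\sigma\in L\}$. By \eqref{eq:hull}, either kind of target gives
\[
\dist(v_j,\mathcal I)\le(1-\alpha+\alpha\gamma)\dist(v_{j-1},\mathcal I)+O(1/N)
\]
during these rounds. Choosing $n$ and then $N$ large proves (C2).
\end{proof}

These actors include softmax natural policy gradient, optimistic multiplicative weights, entropic extragradient, and following the leader with or without regularization. Rescaling the two regularizers gives any fixed ratio of learning rates.

\begin{theorem}[Divergence at every positive discount factor]\label{thm:main}
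Consider the voting game with any $\gamma\in(0,1)$. Use IS with any $\beta\in(0,\infty)$, or any other consistent scheme. There is $c>0$ such that, for every $c$-slow schedule, the following hold from a nonempty open set of initial scores.
\begin{enumerate}
\item $\gap(\pi_k,\mu_k)\ge1/2$ for every $k\ge1$.
\item Each of $v_k\ge1/2$ and $v_k\le-1/2$ occurs infinitely often, although $v^*=0$.
\item The averages $(\bar\pi_k,\bar\mu_k)=\tau_k^{-1}\sum_{j\le k}\rho_j(\pi_j,\mu_j)$ satisfy $\liminf_k\gap(\bar\pi_k,\bar\mu_k)>0$.
\end{enumerate}
For IS, these scores form an open set of initial policies with full support.
\end{theorem}
\begin{proof}
We first check that a consistent scheme follows the drift \eqref{eq:drift}. The vectors $f_k$ are bounded, and the first condition of Definition~\ref{def:follow} follows from (C1) and (C2).

For the second, suppose $L=\{\sigma,\sigma'\}$. The player who is not tied is nearly pure. Up to an arbitrarily small error, $g(f_k)$ is then an affine function of $v_k$. This function takes the values $g(F(\sigma))$ and $g(F(\sigma'))$ at $v^\sigma$ and $v^{\sigma'}$. So (C2) gives the condition.

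Lemmas~\ref{lem:trap} and~\ref{lem:spiral} now apply. Take $N_0$ in \eqref{eq:two} from consistency with $\eta=1/6$.

For a policy $\pi$, let $P$ and $G$ be the probabilities of voting $1$ and guessing $1$. Then
\begin{align*}
E(\pi)&:=\max_u(\pi^\top r)_u\\
&=\max\{-2P,P-1\}+\max\{G,2-2G\}\\
&\ge|P-1/3|.
\end{align*}
The value of a policy pair is its expected stage reward divided by a number in $(0,1]$. Together with symmetry, this gives
\[
\gap(\pi,\mu)\ge E(\pi)+E(\mu).
\]

By \eqref{eq:two} and (C1), in every round some player puts mass at least $5/6$ on one action. Every row of $r$ has an entry at least $1$, and all entries are at least $-2$. That player therefore has $E\ge5/6-2/6$, which proves the first claim.

The first two profiles of Table~\ref{tab:cycle} have values $\mp1/(1-\gamma/2)$. Each is infinitely often the only element of the set in \eqref{eq:two}. So (C2) proves the second claim.

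Finally, let $\bar P_k$ and $\bar P_k'$ be the vote probabilities of $\bar\pi_k$ and $\bar\mu_k$. By \eqref{eq:scores},
\begin{align*}
Y_{2,k}-Y_{2,0}&=\tau_k(3\bar P_k-1),\\
X_{2,k}-X_{2,0}&=\tau_k(3\bar P_k'-1).
\end{align*}
The coordinates $X_2$ and $Y_2$ never vanish together on the spiral. For small $\delta$, Lemma~\ref{lem:trap} thus bounds $|X_{2,k}|+|Y_{2,k}|$ below by a positive multiple of $\tau_k$. Since $\tau_k\to\infty$, the bound on $E$ gives the third claim.
\end{proof}

\begin{corollary}[Uniform initialization]
For each $\gamma$, $\beta$ and schedule covered by Theorem~\ref{thm:main}, there is a finite game with one non-absorbing state on which IS satisfies all three conclusions from uniform initial policies.
\end{corollary}
\begin{proof}
Choose rational policies in the open set, and replace every action by a number of identical copies proportional to its probability. By \eqref{eq:gibbs}, copies keep equal probabilities. Merging them preserves KL divergences, values and gaps, and recovers the original trajectory.
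\end{proof}

For example, take $\rho_k=k$ on this game. Keeping the uniform weights gives value error $O(1/k)$. Replacing them in each round by the latest solution gives error at least $1/2$ infinitely often.

\subsection{A finite game with a hidden action}

By Theorem~\ref{thm:graph}, a finite horizon protects IS with constant factors when states are observed. This protection is lost under imperfect information.

The protagonist chooses $a\in\{\pm1\}^2$. Chance draws a signal $j\in\{1,2\}$ with probabilities
\[
w_1(a)=\frac{3-a_1a_2}6,\qquad w_2(a)=\frac{3+a_1a_2}6.
\]
The adversary sees only $j$ and chooses $u_j\in\{\pm1\}$ according to a policy $\mu^j$. The game ends with reward $\phi_j(a)u_j$, where
\[
\phi_1(a)=3a_1+a_2,\qquad\phi_2(a)=3a_2-a_1.
\]
Since $w_j(a)\phi_j(a)=\frac43a_j$, the expected reward is
\[
J(\pi,\mu)=\tfrac43(\bar a_1\bar u_1+\bar a_2\bar u_2),
\]
where bars denote means. The duality gap is $\frac43\sum_j(|\bar a_j|+|\bar u_j|)$.

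The zero-sum transformation of \cite[Sec.~5]{perolat} charges the moving player a multiple of the log ratio to its reference policy, and credits the opponent with the same amount. In round $k$, exact R-NaD therefore returns the unique saddle point of
\begin{equation}\label{eq:rnad}
\begin{aligned}
J(\pi,\mu)&+\frac{\KL(\pi\|\pi_{k-1})}{\rho_k}\\
&-\sum_j\mathbb E_\pi[w_j]\frac{\KL(\mu^j\|\mu^j_{k-1})}{\rho_k}.
\end{aligned}
\end{equation}

\begin{theorem}[Divergence of exact R-NaD]\label{thm:hidden}
There is $c>0$ such that, for every $c$-slow schedule, iteration \eqref{eq:rnad} has duality gap at least $3$ in every round, from a nonempty open set of initial policies. This includes every constant regularization strength.
\end{theorem}
\begin{proof}
Use log probabilities as scores at the three decision points. The optimality conditions give the following increments, divided by $\rho_k$ and taken modulo constants:
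\begin{align*}
\text{action }a:&\quad-\tfrac43\sum_ja_j\bar u_{j,k}+\sum_jw_j(a)K_k^j,\\
\text{action }u_j:&\quad u_j\,\mathbb E_{\pi_k}[w_j\phi_j]/\mathbb E_{\pi_k}[w_j].
\end{align*}
Here $K_k^j=\KL(\mu_k^j\|\mu_{k-1}^j)/\rho_k$. Bounding KL by its symmetrization gives $K_k^j\le4|\bar u_{j,k}-\bar u_{j,k-1}|$. The increments are thus bounded, so both the old and the new policies concentrate on $L_{N(1+\bar\rho_k)}(z_{k-1})$ as $N\to\infty$.

Define $F$ by substituting a pure profile and $K_k^j=0$ above. If both adversarial decision points have a clear leader, the protagonist's increment is close to $F$. If the protagonist has a clear leader, both adversarial increments are close to $F$, because $w_j\ge1/3$. Hence the scores follow $F$.

Write the scores as $\frac43(X_1a_1+X_2a_2)+X_3a_1a_2$ and $4Y_ju_j$. Let $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$ and $\Gamma(p,q)=(q,-p)$. The drift is
\[
\dot X=-u,\qquad\dot Y=(3a+\Gamma a)/4,\qquad\dot X_3=0.
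\]
It commutes with the quarter turn $\Gamma$.

Start from $X=(0,-m)$, $Y=(-b,d)$ and $X_3=0$. The profile $a=(1,-1)$, $u=(-1,1)$ lasts for time $d$, until $Y_2=0$. The profile $a=(1,-1)$, $u=(-1,-1)$ then lasts for time $m+d$, until $X_2=0$. Applying $\Gamma$ to $X$ and $Y$ restores the starting form, with
\[
m'=m+2d,\quad b'=m+d,\quad d'=b-m/2-d.
\]
This map has characteristic polynomial $t^3-t-1$. It has one real root $\lambda>1$ and two complex roots of modulus $\lambda^{-1/2}$. The eigenvector
\[
m=1,\qquad b=\frac{\lambda+1}{2\lambda},\qquad d=\frac{\lambda-1}2
\]
is positive. Along it, $X_1$ stays positive and $Y_1$ increases only to $-d'<0$, so no other switch occurs.

Four quarter turns give a spiral with $\Lambda=\lambda^4$. The other eigenvalues of $\Pi$ are $0$, $1$ and two numbers of modulus $\lambda^{-2}$, so the spiral is attracting. Consecutive profiles differ in one sign. By \eqref{eq:two} with $N_0$ large, at least three of the four means have modulus at least $3/4$ in every round. The gap is therefore at least $3$.
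\end{proof}

\section{Conclusion}

This paper asked whether smoothing with self-generated weights leads to equilibrium once all evaluation and optimization errors are removed. When both players are smoothed, the answer is negative. One simultaneous state with a self-loop can sustain permanent oscillation at any discount factor in $(0,1)$, and a hidden action can do so in a finite game. In finite discounted MGs, constant factors work when no simultaneous state lies on a cycle, and fast geometric growth always recovers the values.

The negative results concern open sets of initial conditions that depend on the parameters, or uniform initialization after duplicating actions. They do not cover an unsmoothed protagonist that is re-optimized exactly, a worst-case critic, a critic with vanishing step size, or projected updates that discard accumulated scores. In particular, they settle the entropic analogue of the question in \cite{dfg}, not its projected form. How often these spirals occur in large models with function approximation remains open.

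\end{document}
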